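\documentclass{article}
\usepackage{mathptmx,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\ind}{\mathbf{1}}

\begin{document}

\title{Experiments, Fine-Tuning, and the Objectivity of\\ Actual Causation in CP-logic}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Beckers and Vennekens have expressed four definitions of actual causation in a single framework, based on CP-logic. The verdicts of these definitions turn on the counterfactuals of a causal theory, on its division into laws, and on its default values, none of which is visible in an experiment. We ask when experiments determine them all the same. We compare an acyclic CP-theory, with one atom in each head, to all acyclic structural models with the same interventional probabilities, whatever their equations and hidden variables. We assume that the fit is stable, i.e., that it does not require fine-tuning of the model's independent noise variables. For given equations and finite noise, this excludes only a null set of noise distributions. We describe all stable fits, and derive a necessary and sufficient condition for them to share every counterfactual probability of the theory, with or without hidden confounding. If there is no such confounding and the theory is fallible (all laws can fail and all bodies are conjunctions of literals), the condition is that no body entails or contradicts another body for the same effect. When it holds, Hall's two concepts of causation survive the passage to any fallible, unconfounded, stably fitting theory with more atoms: Production is preserved story by story, and Dependence on average. The graded verdicts of the other two definitions need not be preserved. We also settle when the default value of an atom is determined among stably fitting theories without additional atoms.
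\end{abstract}

\section{Introduction}

Two investigators agree on the outcome probabilities of every experiment in some domain. Must they also agree on what caused what in a particular case? \citet{bv14} have shown that three definitions of actual causation due to \citet{hall04,hall07}, and one of their own \citep{bv12}, follow a common recipe: take a theory in CP-logic, delete some of its laws, fix the outcomes of others, and compute a counterfactual probability. The recipe treats the laws as real, separate mechanisms. If another theory with other laws would explain the experiments equally well, then its verdicts report a choice made by the modeller.

There are good reasons to fear that this is so. Interventional probabilities almost never determine counterfactual ones when all structural models are admitted as rivals \citep{bcii,ii21}. For probabilities of causation they typically yield only bounds \citep{tp00}, and \citet{dawid00} has argued against relying on counterfactual assumptions that cannot be tested. \citet{halpern16} has shown that adding variables to a model can reverse the verdict of the Halpern--Pearl definition again and again. \citet{bs17} object that default values, which CP-logic builds in, are poorly constrained.

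In this paper we show that for a large class of theories, the rivals that disagree about counterfactuals are all fine-tuned. They match the experiments only because their hidden probabilities satisfy an accidental equation. Causal discovery routinely sets such models aside, under the name of stability or faithfulness \citep{pearl00,meek95}, in order to pass from observations to interventions. We apply the same principle to the equalities that a CP-theory predicts between different experiments, and thereby pass from interventions to counterfactuals.

Our main result concerns acyclic theories with one atom in each head. We describe all acyclic structural models that fit such a theory stably (Theorem~\ref{th:structure}), and characterize the theories for which they all have the same counterfactual probabilities (Theorem~\ref{th:criterion}). In the absence of hidden confounding, these include every acyclic neuron diagram in which one stimulus suffices to fire a neuron, the stimulatory links fail independently, and the inhibitory links do not fail. We then return to actual causation. For theories of this kind, Hall's Dependence and Production are insensitive to the addition of hidden atoms and fallible laws, as long as the fit is stable and no confounding is introduced (Theorem~\ref{th:verdicts}). The graded verdicts of the other two definitions are not. This separates the definitions without any appeal to intuitions about examples.

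Earlier work identifies causal mechanisms by assuming their form. \citet{cheng97}, \citet{glymour98} and \citet{heh11} assume noisy gates. Closest to us, \citet{rw23} reconstruct an acyclic positive probabilistic logic program from its graph and its distribution, assuming that the truth is such a program over the same atoms. We need experiments and stability, but assume no form for the true equations. \citet{bd16} define the absence of mechanistic interaction by a product form for probabilities, and \citet{vr12} give empirical conditions for the presence of interactions between sufficient causes. Theorem~\ref{th:structure} says what a stable product form implies about each single case. \citet{ls15} use algebraic geometry to distinguish functional models of two observed binary variables. Our main tool, the factorization of probabilities viewed as polynomials, is not new: \citet{ms04}, \citet{g21} and \citet{g24} characterize independence under all product distributions, and we borrow the idea from that line of work. We apply it to events that belong to mutually incompatible experiments.

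Section~\ref{sec:cp} reviews CP-logic and the four definitions. Section~\ref{sec:det} introduces stability and works out what it determines, and Section~\ref{sec:comp} compares the definitions. All proofs are collected in the Appendices.

\section{CP-logic}\label{sec:cp}

We recall only what we need, and refer to \citet{vdb09} for the rest. Fix a finite set $V$ of atoms. A \emph{law} $r$ for the atom $A$ has the form $(A:p_r)\leftarrow Body_r$, where $0<p_r\le 1$ and the body is a propositional formula. It is \emph{deterministic} if $p_r=1$. A \emph{theory} is a finite collection of laws. All our theories are \emph{acyclic}: the atoms can be ordered so that each head comes after the atoms in its body. Heads with several atoms appear only in Section~\ref{sec:heads}. We call a theory \emph{fallible} if none of its laws is deterministic and each body is a satisfiable, possibly empty, conjunction of literals. Here is a fallible version of Hall's rock throwers:
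\begin{align*}
(Suzy:0.7)&\leftarrow. & (Breaks:0.5)&\leftarrow Suzy.\\
(Billy:0.6)&\leftarrow. & (Breaks:0.4)&\leftarrow Billy.
\end{align*}

All atoms start at their default value, false. A law whose body is true, and certain to stay true, is at some point applied. It then \emph{succeeds} with probability $p_r$, in which case its head becomes or remains true. Choosing which law to apply at each step gives a probability tree, and a branch of such a tree is a \emph{story}. The \emph{record} of a story lists the applied laws and says which of them succeeded.

Equivalently, give each non-deterministic law an independent coin that decides whether it succeeds. The final state is the unique solution of the equations ``$A$ is true iff some law for $A$ has a true body and succeeds''. The applied laws are those whose bodies hold in that state. In a given tree, a story occurs precisely when the coins agree with its record.

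\subsection{Experimental and Counterfactual Probabilities}

A \emph{model} $M$ has finitely many independent \emph{noise variables} $\omega=(\omega_1,\dots,\omega_k)$, each with finitely many values, all of positive probability. For each $A\in V$ it has an equation $A=f_A(x,\omega)$, where $x$ ranges over the truth assignments to $V$. We require that, in some ordering of $V$, each $f_A$ reads only earlier atoms. The functions are otherwise arbitrary. Hidden intermediate variables are covered, since they can be substituted away. A model is \emph{unconfounded} if no noise variable affects two of the functions $f_A$. The coins and equations above make every theory into an unconfounded model.

An intervention $do(\cdot)$ replaces some equations by constants. The \emph{experimental probabilities} of $M$ are the distributions of the final state under each intervention, including the empty one. Its \emph{counterfactual probabilities} are the joint distribution of these final states over all interventions or, equivalently, the joint distribution of all the variables $f_A(x,\omega)$. We write
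\[N_{A,x}=\{\omega \mid f_A(x,\omega)=0\}\]
for the event that $A$ would be false if the other atoms were set as in $x$.

In the example, the bottle breaks with probability $0.7$ if both throw. Given that both threw and it broke, the theory says that it would have survived without Suzy's throw with probability $3/7$. But a model may correlate the outcomes of different experiments in any way it likes, and every value from $3/7$ to $6/7$ is compatible with the same experimental probabilities \citep{tp00}.

\subsection{Four Definitions of Actual Causation}\label{sec:four}

Let a literal $C$ and another atom $E$ be true in a story $b$. In the framework of \citet{bv14}, a definition deletes the \emph{irrelevant} laws, and fixes the remaining \emph{intrinsic} laws at their outcomes in $b$. Its \emph{verdict} is the probability of $\lnot E$ under $do(\lnot C)$ in the resulting theory.
\begin{itemize}
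\item \textbf{Dependence} deletes nothing and fixes all applied laws.
\item \textbf{Production} keeps, and fixes, only the laws that made an atom true, up to and including $E$.
\item \textbf{BV12} deletes the laws that had not been applied when $E$ became true but still could be, and fixes the other applied laws.
\item \textbf{Hall07} deletes nothing. It fixes an applied law unless its other outcome, at the same node, leads to a branch in which $C$ and $E$ hold and every true atom is also true in $b$.
\end{itemize}

The Dependence verdict is thus the probability that $E$ is false under $do(\lnot C)$, conditional on the record of $b$. For Production, call the law that made an atom true its \emph{producing law}. The \emph{history} of $E$ is the smallest set that contains the producing law of $E$ and, with each law, the producing laws of the atoms occurring positively in its body. In the modified theory no atom has two laws, and atoms that were false have none. Hence the Production verdict is $1$ if $C$ occurs in a body in the history of $E$, and $0$ otherwise.

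\section{Determining a Theory by Experiments}\label{sec:det}

From now on we fix a theory $T$. For an atom $A$, let $X_A$ be the set of assignments that satisfy no body of a deterministic law for $A$. For a non-deterministic law $r$ for $A$, let $B_r$ be the set of $x\in X_A$ that satisfy its body, and let $\lambda_r=-\log(1-p_r)$ be its \emph{weight}. We assume that the sets $B_r$ are non-empty, and distinct for laws with the same head. Deleting idle laws and merging duplicates achieves this without changing any counterfactual probability. In $T$, the probability $q_A(x)$ of $N_{A,x}$ is $0$ outside $X_A$, while on $X_A$
\[-\log q_A=\sum_r\lambda_r\ind_{B_r}.\]
Here and below, such sums range over the non-deterministic laws for $A$.

\subsection{Stability}

Our example predicts a regularity, whatever the accuracies of the throwers: the probability that the bottle survives both throws is the product of the probabilities that it survives each one. A rival model can reproduce this. For instance, the rocks might sometimes deflect each other, and exactly as often succeed together where each would have failed alone. But the regularity then disappears as soon as deflections become slightly more frequent.

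\begin{definition}
A \emph{variant} of $T$ is obtained by changing the probabilities of its non-deterministic laws, keeping them strictly between $0$ and $1$. A model \emph{fits} $T$ if it has the same experimental probabilities. It fits $T$ \emph{stably} if, moreover, it still fits some variant of $T$ after every sufficiently small change to the distributions of its independent noise variables.
\end{definition}

The definition refers only to experimental probabilities, and requires no correspondence between noise variables and laws. It has the same justification as faithfulness \citep{meek95}.

\begin{proposition}\label{pr:null}
Fix the equations of a model and the ranges of its noise variables. For all noise distributions outside a set of Lebesgue measure zero, the model stably fits every theory that it fits.
\end{proposition}

So if a prior first selects the equations and then draws the noise probabilities from a density, it gives unstable fits probability zero.

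\subsection{Stable Fits in General}

Stability does not remove all rivals. A law with body $D$ can be traded for two independent laws with bodies $D\land C$ and $D\land\lnot C$. Usually this requires fine-tuning, because the two new laws must have equal probabilities. But if $T$ already has a law with body $D\land C$ for the same atom, then that law absorbs any small difference. The next definition captures all such trades.

\begin{definition}
Let $L_A$ be the real vector space of functions on $X_A$ spanned by the indicators $\ind_{B_r}$ of the non-deterministic laws for $A$. A \emph{shadow} of $A$ is a non-empty set $v\subseteq X_A$ with $\ind_v\in L_A$.
\end{definition}

Each $B_r$ is a shadow. Our first theorem says that a stable fit, however complicated, consists of one mechanism for each shadow, and that mechanisms which can operate together share no noise.

\begin{theorem}\label{th:structure}
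A model fits $T$ stably iff there are events $U_{A,v}$, possibly empty, one for each atom $A$ and each shadow $v$ of $A$, such that:
\begin{enumerate}
\item[(a)] $f_A(x,\omega)=1$ iff $x\notin X_A$, or $\omega\in U_{A,v}$ for some $v$ containing $x$;
\item[(b)] if $(A,v)\ne(A',v')$ and $v\cap v'\neq\emptyset$, then $U_{A,v}$ and $U_{A',v'}$ depend on disjoint sets of noise variables;
\item[(c)] the weights $\lambda_{A,v}=-\log(1-P(U_{A,v}))$ are finite, and $\sum_v\lambda_{A,v}\ind_v=\sum_r\lambda_r\ind_{B_r}$ for each $A$.
\end{enumerate}
The events can be chosen so that $U_{A,v}$ depends only on noise variables that affect $f_A$.
\end{theorem}

\subsection{Counterfactuals}

Let $Y$ assign a set $Y_A\subseteq X_A$ to each atom, and put
\[Q(Y)=P\Big(\bigcap_{A\in V}\ \bigcap_{x\in Y_A}N_{A,x}\Big).\]
By inclusion and exclusion, these numbers determine all counterfactual probabilities of a model that fits $T$. Call a shadow $v$ of $A$ \emph{touched} if it intersects $Y_A$.

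\begin{theorem}\label{th:query}
$Q(Y)$ has the same value in all stable fits of $T$ iff:
\begin{enumerate}
\item[(i)] for each $A$, some linear function on $L_A$ sends $\ind_v$ to $1$ for every touched shadow $v$, and to $0$ for every other shadow; and
\item[(ii)] any two touched shadows of different atoms intersect.
\end{enumerate}
It has the same value in all unconfounded stable fits iff (i) holds.
\end{theorem}

\begin{definition}
An atom is \emph{separated} if the indicators of its shadows are linearly independent. A theory is separated if all its atoms are.
\end{definition}

Since the $\ind_{B_r}$ span $L_A$, the only shadows of a separated atom are the sets $B_r$. We can now state the main result.

\begin{theorem}\label{th:criterion}
Let $T$ be an acyclic theory with one atom in each head.
\begin{enumerate}
\item All unconfounded stable fits of $T$ have the counterfactual probabilities of $T$ iff $T$ is separated.
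\item All stable fits of $T$ have the counterfactual probabilities of $T$ iff $T$ is separated and $B_r\cap B_s\ne\emptyset$ for any two non-deterministic laws $r,s$ with different heads.
\item Let $T$ be fallible. Then it is separated iff no body entails or contradicts the body of another law for the same atom. It satisfies the condition in part 2 iff, in addition, no atom occurs with both signs in its bodies.
\end{enumerate}
\end{theorem}

The rock throwers satisfy both conditions. So the probability in our example is $3/7$ in every stable fit, confounded or not. Neither the monotonicity of the throws nor the independence of their accuracies has to be assumed. Even the statement that Billy's throw was accurate, made about a bottle that Suzy had already broken, corresponds to an event in every such model.

More generally, a neuron with stimulating parents $S_j$ and inhibiting parents $I_1,\dots,I_m$ has the laws $(A:p_j)\leftarrow S_j\land\lnot I_1\land\dots\land\lnot I_m$, and is separated when all $p_j<1$. In cases of Early Preemption, the main process and the backup require opposite values of the cause. No experiment runs both, so there one does need to exclude confounding.

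\subsection{Spontaneous Effects}

In a fallible theory, an atom that has a law with an empty body alongside other laws is not separated. Theorem~\ref{th:structure} shows exactly how much is lost.

\begin{theorem}\label{th:leak}
Let $T$ be fallible. Suppose that the laws for $A$ are $(A:\varepsilon)\leftarrow$ and some laws with non-empty bodies, none of which entails or contradicts another. Let $r$ be one of the latter. Let $x$ satisfy its body, let $y$ violate it, and let $x$ and $y$ agree on all other bodies for $A$. Then the values of $P(f_A(x,\omega)=1\mid f_A(y,\omega)=0)$ in the stable fits of $T$ form the interval
\[\Big[\,p_r,\ \min\Big\{1,\ p_r+\frac{\varepsilon}{1-\varepsilon}\Big\}\Big].\]
\end{theorem}

Without stability, the bounds of \citet{tp00} give the same interval with $\varepsilon$ replaced by the entire baseline probability $1-q_A(y)$. With stability, only the unexplained part of that baseline creates ambiguity.

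\subsection{Defaults}

A deterministic equation can be written equally well as laws for $A$ or as laws for $\lnot A$. With probabilities, this symmetry can break. Say that the default of $A$ is \emph{reversible} if $T$ is fitted stably by a theory with no additional atoms, in which $A$, and possibly other atoms, have been replaced by atoms standing for their negations.

\begin{theorem}\label{th:default}
The default of $A$ is reversible iff, for every $q$ with $0<q<1$, the set $\{x\mid q_A(x)=q\}$ is empty or a shadow of $A$. If $A$ is separated, this holds iff $A$ has at most one non-deterministic law.
\end{theorem}

Thus a theory of the rock throwers in which the bottle is broken by default, and has to be caused to stay intact, fits the experiments only by fine-tuning. The default of $Suzy$, which has a single law, is left open.

\subsection{Disjunctive Heads}\label{sec:heads}

In full CP-logic a head may list several atoms with positive probabilities, and an application of the law selects at most one of them. Coins then become dice. Variants change the probabilities while keeping the same possible outcomes, and stability is defined as before. Here we have a sufficient condition.

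\begin{theorem}\label{th:heads}
Let $T$ be an acyclic theory with disjunctive heads, in which every law may select no atom, every body is a conjunction of literals, and no atom occurs with both signs in the bodies. Suppose that whenever two heads share an atom, neither body entails the other. Then all stable fits of $T$ have the counterfactual probabilities of $T$.
\end{theorem}

\section{Comparison}\label{sec:comp}

We return to heads with one atom. Any theory leaves things out, so we should ask what happens to its verdicts when more detail is added.

\begin{definition}
A \emph{refinement} of $T$ is a fallible theory $T^+$ over a set of atoms containing $V$, which fits $T$ stably once the new atoms are substituted away. It is unconfounded if the resulting model is.
\end{definition}

No syntactic resemblance between the two theories is required. The new atoms may be arbitrarily many, and may cause and prevent one another in any acyclic pattern. By Proposition~\ref{pr:null}, for almost all choices of its probabilities, a fallible $T^+$ is a refinement as soon as it agrees with $T$ on the experiments over $V$.

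\begin{theorem}\label{th:verdicts}
Let $T$ be fallible and separated, and let $T^+$ be a refinement of $T$. Each story $b^+$ of $T^+$ can be mapped to a story $b$ of $T$, with the same final values on $V$, so that the following holds for all $C$ and $E$ over $V$ that occur in the story.
\begin{enumerate}
\item If $b^+$ is drawn from any probability tree of $T^+$, then the record of $b$ has the distribution that $T$ assigns to records.
\item The Production verdict in $b^+$ equals the Production verdict in $b$.
\item Suppose that $T^+$ is unconfounded, or that no atom occurs with both signs in the bodies of $T$. Then the Dependence verdict in $b$ is the expected Dependence verdict in $b^+$, conditional on the record of $b$.
\end{enumerate}
\end{theorem}

When several laws for an atom succeed, the map reads off from $b^+$ which of them came first. It need not preserve the order of unrelated events. The average in part 3 is unavoidable, because a more detailed story can contain more evidence about what would have happened.

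Neither separation nor the fallibility of $T^+$ can be dropped from part 2. A theory whose bodies for $E$ are the empty one and $C$ has a refinement whose bodies for $E$ are $\lnot C$ and $C$. Only in the latter can $\lnot C$ produce $E$. And if deterministic laws were allowed, we could add $H\leftarrow D$ and $H\leftarrow\lnot D$ and insert $H$ into a body, turning an unrelated atom $D$ into a producer.

The other two definitions behave differently. Consider an assassin with a backup:
\begin{align*}
(Assassin:\tfrac12)&\leftarrow. & (Dies:\tfrac12)&\leftarrow Assassin.\\
(Backup:\tfrac14)&\leftarrow\lnot Assassin. & (Dies:\tfrac12)&\leftarrow Backup.
\end{align*}
This theory $T$ is fallible and separated. We obtain an unconfounded refinement $T^+$ by replacing the law for $Backup$ with
\[(Ready:\tfrac12)\leftarrow.\qquad\qquad (Backup:\tfrac12)\leftarrow\lnot Assassin\land Ready.\]
Suppose that the assassin acts and the victim dies, and that in $T^+$ the law for $Ready$ is applied afterwards. Table~\ref{table} gives the verdicts on whether $Assassin$ caused $Dies$.

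\begin{table}[ht]
\centering
\caption{Verdicts before and after a refinement}\label{table}
\begin{tabular}{l|cccc}
\hline\hline
 & Production & Dependence & BV12 & Hall07\\
\hline
$T$ & $1$ & $7/8$ & $7/8$ & $7/8$\\
$T^+$, $Ready$ true & $1$ & $3/4$ & $1$ & $7/8$\\
$T^+$, $Ready$ false & $1$ & $1$ & $1$ & $1$\\
$T^+$, average & $1$ & $7/8$ & $1$ & $15/16$\\
\hline
\end{tabular}
\end{table}

The differences come from the treatment of the law for $Ready$.
\begin{itemize}
\item \textbf{Production} ignores it, since it is not in the history of $Dies$.
\item \textbf{Dependence} fixes it at its outcome, so the two verdicts average to the old one.
\item \textbf{BV12} deletes it, because it was still pending when the victim died. This disables the backup.
\item \textbf{Hall07} fixes it when it failed, but tosses its coin again when it succeeded. This biases the average.
\end{itemize}
So the graded verdicts of BV12 and Hall07 depend, even on average, on details that no experiment over $V$ can detect. Of the four definitions, exactly the two that \citet{hall04} put forward as the two concepts of causation are preserved in the sense of Theorem~\ref{th:verdicts}.

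\section{Conclusion}

We have characterized the acyclic CP-theories, with one atom in each head, whose counterfactuals are determined by experiments once fine-tuning is excluded. The laws of such a theory correspond to independent events in every stable fit. If the theory is also fallible, its Production verdicts survive refinement, and so on average do its Dependence verdicts.

Stability remains an assumption. It excludes, for example, models that rely on two noise variables having equal distributions because of a physical symmetry. Our results also presuppose exact probabilities for all interventions on $V$. We leave open the treatment of finite samples and of cyclic theories, and the exact criterion for disjunctive heads.

\section{Appendices}

We begin with three lemmas.

\begin{lemma}\label{le:exp}
Two models have the same experimental probabilities iff they agree on $P(\bigcap_{A\in S}N_{A,x})$ for all assignments $x$ and all $S\subseteq V$.
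\end{lemma}

\begin{proof}
Set the atoms outside $S$ as in $x$. By acyclicity, the final state is $x$ iff $f_A(x,\omega)=x_A$ for all $A\in S$. So the experimental probabilities amount to the probabilities of these events. For fixed $x$ and varying $S$, they determine, and are determined by, the joint distribution of the binary variables $f_A(x,\omega)$, $A\in V$. The same is true of the numbers in the statement.
\end{proof}

Now regard the noise probabilities as indeterminates. The \emph{block} of $\omega_i$ consists of the probabilities of all its values but one. The probability of an event $N$ is then a polynomial $[N]$, with integer coefficients and degree at most one in each block. A polynomial with these degrees is determined by its values at the point masses, and the value of $[N]$ at the point mass on $\omega$ is $\ind_N(\omega)$. In particular, $[N]$ involves the block of $\omega_i$ iff $N$ depends on $\omega_i$. Since degrees add, we have:
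\begin{equation}\label{eq:blocks}
\text{if $[N]$ is a product of non-zero polynomials, then no two of them share a block.}
\end{equation}

\begin{lemma}\label{le:ident}
A model that fits $T$ does so stably iff the following are identities of polynomials:
\begin{align}
\Big[\bigcap_{A\in S}N_{A,x}\Big]&=\prod_{A\in S}[N_{A,x}],\label{eq:I1}\\
\prod_{x:\,m(x)>0}[N_{A,x}]^{m(x)}&=\prod_{x:\,m(x)<0}[N_{A,x}]^{-m(x)}.\label{eq:I2}
\end{align}
Here \eqref{eq:I1} ranges over all $x$ and $S$, and \eqref{eq:I2} over all $A$ and all integer vectors $m$ on $X_A$ orthogonal to $L_A$.
\end{lemma}

\begin{proof}
Every variant of $T$ satisfies these equations numerically. By Lemma~\ref{le:exp}, so does every model that fits a variant. For a stable fit they therefore hold on an open set, and hence identically.

Conversely, assume the identities. Since the model fits $T$ and every $\omega$ has positive probability, $N_{A,x}$ is non-empty iff $x\in X_A$. The orthogonal complement of $L_A$ is spanned by integer vectors. So for every nearby noise distribution $\mu$, equation \eqref{eq:I2} puts the function $x\mapsto-\log\mu(N_{A,x})$ in $L_A$. This function is continuous in $\mu$, and the linear map $(c_r)\mapsto\sum_rc_r\ind_{B_r}$ onto $L_A$ is open. For $\mu$ close enough it can thus be written with positive weights. These weights define a variant of $T$, which the perturbed model fits by \eqref{eq:I1} and Lemma~\ref{le:exp}.
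\end{proof}

Call an event $\pi$ \emph{prime} if $[\pi]$ is non-constant and irreducible over the reals. Distinct primes have non-proportional polynomials, since these take only the values $0$ and $1$ at point masses. The next lemma is the known factorization mentioned in the Introduction; we include a proof for completeness.

\begin{lemma}\label{le:prime}
For every non-empty event $N$ there is a unique set of primes $\pi_1,\dots,\pi_l$, with $l\geq 0$, such that $[N]=[\pi_1]\cdots[\pi_l]$. They depend on pairwise disjoint sets of noise variables, and their intersection is $N$.
\end{lemma}

\begin{proof}
If $[N]$ is constant, then it is $1$ and $l=0$. Suppose that $[N]=FG$ with $F$ and $G$ non-constant. By \eqref{eq:blocks} they share no block. Choose $\omega\in N$, and scale the factors so that both equal $1$ at $\omega$. Given any $\omega'$, let $\omega''$ copy $\omega'$ on the noise variables of $F$ and copy $\omega$ elsewhere. Then $F(\omega')=F(\omega'')G(\omega'')=\ind_N(\omega'')\in\{0,1\}$. So $F=[N']$ for an event $N'$. Likewise $G=[N'']$, and $N=N'\cap N''$. Existence follows by induction on the degree, and uniqueness from unique factorization of polynomials.
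\end{proof}

\begin{proof}[Proof of Proposition~\ref{pr:null}]
Exclude the zeros of all non-zero polynomials with integer coefficients. This is a countable union of null sets. If the model fits $T$ at a remaining point, then \eqref{eq:I1} and \eqref{eq:I2} hold at that point, and therefore identically. Lemma~\ref{le:ident} applies.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:structure}]
Assume that the fit is stable. For an atom $A$ and a prime $\pi$, let $v_A(\pi)$ be the set of $x\in X_A$ for which $\pi$ is a factor of $N_{A,x}$. Comparing the multiplicity of $[\pi]$ on the two sides of \eqref{eq:I2} gives
\[\sum_{x\in v_A(\pi)}m(x)=0\]
for every integer vector $m$ orthogonal to $L_A$. Hence the indicator of $v_A(\pi)$ lies in $L_A$, and $v_A(\pi)$ is empty or a shadow.

For a shadow $v$, let $U_{A,v}$ be the complement of the intersection of all primes $\pi$ with $v_A(\pi)=v$. It is empty if there are none, and it depends only on noise variables that affect $f_A$. For $x\in X_A$, the factors of $N_{A,x}$ are the primes with $x\in v_A(\pi)$. So $N_{A,x}$ is the complement of $\bigcup_{v\ni x}U_{A,v}$. For $x\notin X_A$ it is empty. This proves (a).

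For (b), choose $x\in v\cap v'$. If $A=A'$, the two events are built from different factors of $N_{A,x}$, and Lemma~\ref{le:prime} applies. If $A\ne A'$, then \eqref{eq:I1} and \eqref{eq:blocks} show that $[N_{A,x}]$ and $[N_{A',x}]$ share no block, so neither do their factors. Finally, (a) and (b) give $q_A(x)=\prod_{v\ni x}(1-P(U_{A,v}))$ on $X_A$. As $q_A$ is positive there, taking logarithms gives (c).

Conversely, assume (a)--(c). Under any distribution of the independent noise variables, the probability of $\bigcap_{A\in S}N_{A,x}$ is $0$ if $x\notin X_A$ for some $A\in S$. Otherwise it is $\prod_{A\in S}\prod_{v\ni x}(1-P(U_{A,v}))$. This gives \eqref{eq:I1}, and also \eqref{eq:I2}, because each $\ind_v$ is orthogonal to $m$. By (c) and Lemma~\ref{le:exp} the model fits $T$, and by Lemma~\ref{le:ident} it does so stably.
\end{proof}

We will use the converse direction to build rivals. Given non-negative weights that satisfy (c), take an independent coin for each shadow of positive weight, and define the equations by (a). Membership of a shadow of $A$ depends only on which bodies for $A$ hold, so these equations are acyclic. We call the result the \emph{coin model} of the weights. It is an unconfounded stable fit.

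\begin{proof}[Proof of Theorem~\ref{th:query}]
In a stable fit, $Q(Y)$ is the probability that no event $U_{A,v}$ with $v$ touched occurs. Assume (i), with linear functions $\ell_A$. Two touched shadows of $A$ must intersect, since otherwise their union would be a shadow on which $\ell_A$ takes the value $2$. If (ii) holds, or if the fit is unconfounded, Theorem~\ref{th:structure} now shows that all the events concerned depend on pairwise disjoint sets of noise variables. Hence
\[-\log Q(Y)=\sum_A\sum_{v\text{ touched}}\lambda_{A,v}=\sum_A\ell_A\Big(\sum_v\lambda_{A,v}\ind_v\Big)=\sum_A\ell_A\Big(\sum_r\lambda_r\ind_{B_r}\Big),\]
which depends only on $T$.

For the converse, we first find weights that satisfy (c) and are positive on all shadows. For each $A$ write $\sum_v\ind_v=\sum_rc_r\ind_{B_r}$. Give every shadow the weight $\delta$, and add $\lambda_r-\delta c_r$ to the weight of $B_r$. For small $\delta>0$ this yields the desired weights $\lambda'$.

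Let $\sum_vd_v\ind_v=0$ be a linear relation among the shadows of $A$. Adding a small multiple $td$ to the weights $\lambda'_{A,v}$ preserves positivity and (c). In the coin model, it changes $-\log Q(Y)$ by $t\sum_{v\text{ touched}}d_v$. If $Q(Y)$ is the same in all unconfounded stable fits, this sum vanishes for every relation. So the values prescribed in (i) extend to a linear function.

Finally, suppose that (ii) fails for shadows $v$ and $v'$. In the coin model of $\lambda'$, replace their two coins by one four-valued noise variable that has the same marginals but makes them dependent. As $v\cap v'=\emptyset$, conditions (a)--(c) still hold. The probability that both coins fail has changed, and therefore so has $Q(Y)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:criterion}]
The theory is itself an unconfounded stable fit. So parts 1 and 2 ask when the conditions of Theorem~\ref{th:query} hold for all $Y$.

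If $T$ is separated, then (i) always holds. Conversely, suppose that (i) always holds, and let $\sum_vd_v\ind_v=0$ be a relation among the shadows of $A$. Then the $d_v$ of the touched shadows sum to zero for every $Y_A$. Subtracting this equation for $Y_A=X_A\setminus Z$ from the one for $Y_A=X_A$ gives $\sum_{v\subseteq Z}d_v=0$ for every $Z\subseteq X_A$. If some $d_v$ were non-zero, taking $Z$ to be a minimal such $v$ would give a contradiction. This proves part 1. In a separated theory the shadows are the sets $B_r$, so (ii) holds for all $Y$ iff those with different heads intersect. This proves part 2.

For part 3, consider two laws $r,s$ for $A$. If $B_r\subsetneq B_s$, then $B_s\setminus B_r$ is a third shadow. If they are disjoint, then $B_r\cup B_s$ is a third shadow. In both cases the three indicators are dependent.

Suppose instead that no body for $A$ entails or contradicts another. Then no atom occurs in them with both signs. So there is an assignment $x_*$ that satisfies all the literals occurring in them. For each $r$ there is also an assignment $x_r$ that satisfies, among these literals, exactly those of $Body_r$. It lies in $B_r$ and in no other $B_s$ for $A$, so the $\ind_{B_r}$ are independent. If $\ind_v=\sum_rc_r\ind_{B_r}$, then $c_r=\ind_v(x_r)\in\{0,1\}$ and $\sum_rc_r=\ind_v(x_*)\le1$. Thus every shadow is some $B_r$, and $A$ is separated. The last claim holds because two satisfiable conjunctions contradict each other iff they contain opposite literals.
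\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:leak}]
Let $s$ range over the laws for $A$ with non-empty bodies. We drop the index $A$ from events and weights, and write $\bar B_s=X_A\setminus B_s$. Let $x_0$ violate all the literals in these bodies.

If a shadow omits $x_0$, its indicator lies in the span of the $\ind_{B_s}$, so it is some $B_s$ by the previous proof. Taking complements, the remaining shadows are $X_A$ and the sets $\bar B_s$. The constant function and the $\ind_{B_s}$ are linearly independent, so (c) becomes
\[\lambda_{X_A}+\sum_s\lambda_{\bar B_s}=-\log(1-\varepsilon),\qquad \lambda_{B_s}=\lambda_s+\lambda_{\bar B_s}.\]
Let $u=1-P(U_{\bar B_r})$. Then $1-\varepsilon\le u\le1$ and $P(U_{B_r})=1-u(1-p_r)$.

Apart from $B_r$ and $\bar B_r$, each shadow contains both $x$ and $y$ or neither. By (b), the events of those containing both share no noise with $U_{B_r}$ or $U_{\bar B_r}$. So the probability in the statement is that of $U_{B_r}$ given the complement of $U_{\bar B_r}$. Two events with probabilities $1-u(1-p_r)$ and $u$ intersect with a probability between $up_r$ and $\min\{u,1-u(1-p_r)\}$. Dividing by $u$ gives the bounds $p_r$ and $\min\{1,p_r+(1-u)/u\}$, which lie within the stated interval.

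To attain any value in that interval, put $\lambda_{\bar B_r}=-\log(1-\varepsilon)$, so that $u=1-\varepsilon$. Let a single noise variable determine both $U_{B_r}$ and $U_{\bar B_r}$, with the required joint distribution, and use independent coins for the other shadows of positive weight. Since $B_r$ and $\bar B_r$ are disjoint, conditions (a)--(c) hold.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:default}]
Suppose that a theory with laws for $\lnot A$ fits $T$ stably, and apply Theorem~\ref{th:structure} to it. For each $x$, the event $W=\{\omega\mid f_A(x,\omega)=1\}$ says that all laws for $\lnot A$ with true bodies fail. So if $\omega$ and $\omega'$ lie in $W$, then so does any point that copies each coordinate from one of them.

We claim that the shadows of $A$ with positive weight are pairwise disjoint. Otherwise two of them, $v$ and $v'$, share a point $x$. Then $W=U_{A,v}\cup R$, where $R$ is the union of the events of the other shadows containing $x$. Both $U_{A,v}$ and $R$ are non-empty. Neither is certain, as $x\in X_A$, and they depend on disjoint noise variables. Choose $\omega\in U_{A,v}\setminus R$ and $\omega'\in R\setminus U_{A,v}$. The point that copies $\omega'$ on the variables of $U_{A,v}$, and $\omega$ elsewhere, lies outside $W$. This contradiction proves the claim. By (c), each set $\{x\mid q_A(x)=q\}$ with $0<q<1$ is therefore a disjoint union of shadows, and hence empty or a shadow.

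Conversely, assume that each such set $v_q$ is empty or a shadow. Let $\bar A$ stand for $\lnot A$, and replace $A$ by $\lnot\bar A$ in all bodies. Replace the laws for $A$ by a law $(\bar A:q)$ whose body defines $v_q$, for each non-empty $v_q$, and a deterministic law for $\bar A$ whose body defines $\{x\mid q_A(x)=1\}$. These bodies need only the atoms in the old bodies for $A$, so the theory is acyclic. Take $U_{A,v_q}$ to be the failure of the corresponding coin, and use the old coins for the other atoms. Then (a)--(c) hold.

Let $A$ be separated. If it has at most one non-deterministic law, the condition clearly holds. If it has two, then their sets $B_r$ and $B_s$ intersect, as otherwise their union would be a dependent shadow. By (c) and linear independence, both have positive weight in every stable fit. The claim above then rules out a reversal.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:heads}]
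Let $H_r$ be the set of atoms in the head of $r$. Define $x_r$ and $x_*$ as before, now using the literals of all bodies of $T$. In any model put $\Gamma_x=\{A\mid f_A(x,\omega)=1\}$ and $\xi_r=\Gamma_{x_r}\cap H_r$.

In a variant of $T$, no other law whose body holds in $x_r$ has an atom of $H_r$ in its head. So $\xi_r$ is the outcome of the die of $r$, and for all $x$ and $S\subseteq V$,
\begin{equation}\label{eq:dice}
P(\Gamma_x\cap S=\emptyset)=\prod_{r:\ x\models Body_r}P(\xi_r\cap S=\emptyset).
\end{equation}
Now take a stable fit. By Lemma~\ref{le:exp}, each $\xi_r$ has the same distribution as in $T$, and so never has more than one element. Moreover \eqref{eq:dice} holds on an open set of noise distributions, and hence identically. Evaluating it at point masses, for singletons $S$, shows that $\Gamma_x$ is the union of the $\xi_r$ whose bodies hold in $x$.

It remains to show that the $\xi_r$ are independent. By \eqref{eq:dice} at $x_*$ and \eqref{eq:blocks}, for each $S$ the non-zero polynomials $1-\sum_{A\in S}[\xi_r=\{A\}]$ for different $r$ share no block. Suppose that a noise variable affects both $\xi_r$ and $\xi_s$, with $r\neq s$. Then its block occurs in some $[\xi_r=\{A\}]$ and in some $[\xi_s=\{A'\}]$. Taking $S=\{A\}$ shows that it does not occur in $[\xi_s=\{A\}]$, so $A\ne A'$. Taking $S=\{A'\}$ shows that it does not occur in $[\xi_r=\{A'\}]$. But then it occurs in the polynomials of both $r$ and $s$ for $S=\{A,A'\}$, a contradiction.
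\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:verdicts}]
Identify an outcome $\omega$ of the coins of $T^+$ with the set of laws that succeed. Since $T$ is fallible and separated, Theorem~\ref{th:structure} gives an event $U_r$ of probability $p_r$ for each law $r$ of $T$, with
\begin{equation}\label{eq:coarse}
f_A(x,\omega)=1\iff \omega\in U_r\text{ and }x\in B_r\text{ for some law $r$ of $T$ for $A$}.
\end{equation}
Let $K_r$ be the set of laws of $T^+$ on whose coins $U_r$ depends. These sets are disjoint for laws whose bodies are compatible, and in particular for laws with the same head.

Fix $A\in V$. Let $r,r'$ range over the laws of $T$ for $A$, and let $Top$ be the set of laws of $T^+$ for $A$. For $s\in Top$, let $\beta_s(x,\omega)$ say that the body of $s$ holds when $V$ is set to $x$ and the new atoms are computed from $\omega$. This does not depend on the coins in $Top$, and
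\begin{equation}\label{eq:fine}
f_A(x,\omega)=1\iff\beta_s(x,\omega)\text{ for some }s\in\omega\cap Top.
\end{equation}

\emph{Step 1: if $\omega\in U_r$, then $\omega\cap Top\cap K_r\ne\emptyset$.} Indeed, the outcome $\omega\cap K_r$ also lies in $U_r$. By \eqref{eq:coarse} it makes $A$ true at any $x\in B_r$, so by \eqref{eq:fine} it contains a law in $Top$.

\emph{Step 2: for $x\in B_r$, we have $\omega\in U_r$ iff $\beta_s(x,\omega)$ for some $s\in\omega\cap Top\cap K_r$.} Remove the laws in $Top\setminus K_r$ from $\omega$, and call the result $\omega'$. This does not affect $U_r$, and by Step 1, $\omega'$ lies in no other $U_{r'}$. So $\omega\in U_r$ iff $f_A(x,\omega')=1$. Now apply \eqref{eq:fine}.

\emph{Step 3: the record of $b$.} Let $b^+$ be a story with final values $x$ on $V$, and let $\omega$ agree with its record. Then $\beta_s(x,\omega)$ says that $s$ was applied in $b^+$. By Step 2, the record of $b^+$ therefore decides $U_r$ for every law of $T$ whose body holds in $x$. Since $x_A=f_A(x,\omega)$ for all $A$, equation \eqref{eq:coarse} shows that these outcomes form a record of $T$ with final state $x$. We take it as the record of $b$.

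A given record of $T$, with final state $x$, arises in this way iff the events $U_r$ with $x\in B_r$ have the outcomes it lists. These events are independent, because their bodies are compatible. This proves part 1.

\emph{Step 4: the producing laws.} Let $A\in V$ be true in $b^+$, with producing law $s$. Let $\Delta$ be the smallest set of laws that contains $s$ and, with each law, the producing laws of the \emph{new} atoms occurring positively in its body. Let $Lit$ be the set of literals over $V$ in the bodies of $\Delta$. All of them hold in $x$.

Consider the outcome in which exactly the laws of $\Delta$ succeed. This is a possible outcome because $T^+$ is fallible. A new atom that is negated in a body of $\Delta$ was false in $b^+$, so it has no law in $\Delta$ and is false under this outcome. The atom $A$, and each new atom occurring positively in these bodies, has exactly one law in $\Delta$. Hence, for every assignment $y$,
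\[f_A(y,\Delta)=1\iff y\text{ satisfies }Lit.\]
By \eqref{eq:coarse}, the conjunction of $Lit$ is therefore equivalent to the disjunction of the bodies of the laws in $R=\{r\mid\Delta\in U_r\}$. So $R$ is non-empty, and each of these bodies contains all of $Lit$.

No atom occurs with both signs in the bodies of $T$ for $A$. We can thus choose $y$ to satisfy, among their literals, exactly those in $Lit$. It satisfies the body of some $r\in R$, and that body must then be exactly $Lit$. As no body for $A$ entails another, $R=\{r\}$. Call this law $r(A)$.

The only law of $Top$ in $\Delta$ is $s$, so Step 1 gives $s\in K_{r(A)}$. Step 2 then shows that $r(A)$ succeeds in the record of $b$.

\emph{Step 5: the verdicts.} Construct $b$ by going through $V$ in an order witnessing the acyclicity of $T$. For each atom, apply the laws listed in the record with their listed outcomes, starting with $r(A)$ if $A$ is true. This is a story of $T$, since all earlier atoms are settled when a law is applied. The producing law of a true atom $A$ is $r(A)$, and its body is the set $Lit$ of Step 4.

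In both $b$ and $b^+$, the literals over $V$ in the history of $A$ are those of $Lit$, together with those in the histories of the atoms occurring positively in $Lit$. By induction they coincide, which proves part 2.

Under either hypothesis of part 3, all the sets $K_r$ are disjoint. So the $U_r$ are independent and can serve as the coins of $T$. By \eqref{eq:coarse}, the event that $E$ is false under $do(\lnot C)$ is then the same for both theories. The two Dependence verdicts are its probabilities conditional on the records of $b^+$ and of $b$. The second record is a function of the first, so part 3 follows from the law of total probability.
\end{proof}

\end{document}
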